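# The generalization error of Tensor Machines at every scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Machines are polynomial predictors whose homogeneous parts are sums of rank-one tensors. Yang and Gittens bounded their Rademacher complexity. We extend their theorem to the truncated and localized complexities, at every scale and under any constraint on the norms of the factors, and we prove matching lower bounds. At fixed degree the bounds agree up to constants. When the dimension is at least the square of the degree, they agree up to a factor polynomial in the degree. For machines of degree $q$, rank $r$ and total amplitude $R$ on $\mathbb R^d$, with factor bound and data radius at least one, the distribution-free sample complexity has order $\min\{R^2,\,R\sqrt d,\,rd,\,d^q\}$. This can be polynomially smaller than both the kernel bound and the number of parameters. We also find the minimax rate for regression, which has a regime of order $(R\sqrt d/n)^{2/3}$.

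## 1 Introduction

Low-rank polynomial models give access to polynomial features without the cost of a kernel matrix. The Tensor Machines of Yang and Gittens [23] fit an affine function on $\mathbb R^d$ together with $r$ products of $p$ linear forms for each degree $2\le p\le q$. Suppose that the forms have norm at most $B$ and the data have norm at most $B_{\mathbf x}$. The main theorem of [23] bounds the Rademacher complexity on $n$ points by

$$
\frac{c\,r\,(1+8BB_{\mathbf x})^q\,q^2\,(\sqrt{qd\ln d}+\sqrt d)}{\sqrt n}. \tag{1}
$$

Two standard arguments do better. Put

$$
\beta=BB_{\mathbf x},\qquad R=\beta+r\sum_{p=2}^q\beta^p .
$$

Embedding the class in the space of a polynomial kernel shows that about $R^2$ samples suffice for constant accuracy. For truncated predictions and fixed $q$, counting parameters shows that about $rd$ samples suffice. The first argument makes no use of the rank-one structure, and the second makes no use of the norms.

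> **Norms vs parameters**
>
> Does a polynomial made of rank-one terms of bounded norm need fewer samples than either argument predicts? If so, how many does it need?

We answer both questions. For fixed $q\ge2$ and $\beta\ge1$, the required number of samples has order

$$
\min\{R^2,\;R\sqrt d,\;rd,\;d^q\}.
$$

For example, take $\beta=1$ and $r=d$. Bound (1) asks for $d^3\ln d$ samples, both standard arguments ask for $d^2$, and the correct order is $d^{3/2}$.

This follows from a two-sided estimate of the Rademacher complexity at each scale $\delta$, in terms of an explicit effective dimension $\Delta(\delta)$. The case $\delta=R$ implies (1), and smaller scales give the gains above. The estimate also covers the squared-norm regularizer with which Tensor Machines are trained, and it determines the minimax rates for the absolute and squared losses. We do not determine the exact power of $q$, and we make no claim of computational efficiency.

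## 2 Prior Work

The proof of (1) estimates the spectral norm of a Rademacher sum of rank-one tensors. Replacing that norm by the Frobenius norm gives $R/\sqrt n$. This is the kernel bound of Bartlett and Mendelson [4]; see [24] for a version for polynomial networks. A point mass attains it up to a factor $\sqrt2$, so any further distribution-free gain must take the scale of the predictions into account. Sharper spectral norm estimates [1, 2, 3, 9] improve on it only for favorable data.

Parameter counting rests on Warren's theorem [22]. Khavari and Rabusseau [11] apply it to general tensor network models. Such bounds do not improve when the weights are small.

The closest results concern bilinear predictors. Shamir and Shalev-Shwartz [19] found a sample complexity of the form $R\sqrt d$ for trace-norm matrix completion with a bounded loss. Ledent, Alves, Lei and Kloft [14] extended it, up to logarithms, to inductive matrix completion. We borrow from them the idea of treating the directions that carry most of the data separately. Splitting a model into a few large components and a remainder of small norm is the "parametric interpolation" of [12, 13]. For tensor completion with factor-norm regularizers, see [7]. Our theorem treats all degrees and arbitrary inputs, includes localization, and loses no logarithm in $n$, $d$, $r$ or $R$.

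A factor $\sqrt d$ also occurs in the coreset bounds of Phillips and Tai [18] and of Karnin and Liberty [10]. The latter bound the discrepancy of rank-one tensors. Their bound, combined with the entropy estimate of [17], offers another route to the term $R\sqrt d$ in our upper bound for truncated predictions, although we have not seen this consequence drawn. Our proof does not use discrepancy.

## 3 Tensors and polynomials

We follow the notation of [23]. The outer product of vectors is $\boldsymbol\omega_1\bullet\cdots\bullet\boldsymbol\omega_p$, and $\mathbf x^{(p)}$ is the $p$-fold outer product of $\mathbf x$ with itself. Thus

$$
\langle\boldsymbol\omega_1\bullet\cdots\bullet\boldsymbol\omega_p,\mathbf x^{(p)}\rangle=\prod_{i=1}^p\langle\boldsymbol\omega_i,\mathbf x\rangle .
$$

Let $\mathcal B_p$ be the convex hull of the outer products of $p$ unit vectors. The spectral norm $\|\mathbf T\|=\sup_{\mathbf U\in\mathcal B_p}\langle\mathbf T,\mathbf U\rangle$ is at most the Frobenius norm $\|\mathbf T\|_F$. The homogeneous polynomials of degree $p$ form a space of dimension $D_p=\binom{d+p-1}{p}$.

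Vector norms are Euclidean. The letters $c,C$ denote positive absolute constants, and $\asymp_q$ means equality up to factors that depend only on $q$.

## 4 Tensor Machines

Let $\mathcal X$ be the centered ball of radius $B_{\mathbf x}$ in $\mathbb R^d$. We consider functions

$$
f(\mathbf x)=\omega^0+\sum_{p=1}^q\sum_{j=1}^r\big\langle\boldsymbol\omega^{p,j}_1\bullet\cdots\bullet\boldsymbol\omega^{p,j}_p,\mathbf x^{(p)}\big\rangle .
$$

The *amplitude* of term $(p,j)$ is $B_{\mathbf x}^p\prod_i\|\boldsymbol\omega_i^{p,j}\|$. A *budget* is a nonempty closed set $\mathcal A\subset[0,\infty)^{q\times r}$. The class $\mathcal F=\mathcal F_{\mathcal A}$ consists of the machines whose amplitudes are dominated entrywise by some $a\in\mathcal A$. The offset $\omega^0$ is unrestricted.

The class of [23] corresponds to a single array: $a_{1,1}=\beta$, $a_{1,j}=0$ for $j>1$, and $a_{p,j}=\beta^p$ for $p\ge2$.

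**Definition 1 (Effective rank and dimension).** For $\delta>0$, let

$$
s_p(\delta)=\sup_{a\in\mathcal A}\sum_{j=1}^r\min\Big\{1,\frac{a_{p,j}}{\delta\sqrt d}\Big\},
$$

$$
\Delta_p(\delta)=\min\{d\,s_p(\delta)^2,\;d\,s_p(\delta),\;D_p\},\qquad
\Delta(\delta)=1+\sum_{p=1}^q\Delta_p(\delta).
$$

A term therefore counts fully only when its amplitude reaches $\delta\sqrt d$. The definition gives

$$
\Delta_p(t\delta)\le\Delta_p(\delta)\le t^2\Delta_p(t\delta)\qquad(t\ge1). \tag{2}
$$

In particular, $\Delta$ is continuous and nonincreasing.

## 5 Generalization Error

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent samples from a distribution $\mathbb P$ on $\mathcal X$, and let $\sigma_i$ be independent uniform signs. Write $\|f\|_n^2=\frac1n\sum_if(\mathbf x_i)^2$ and $\tau_\delta(t)=\max\{-\delta,\min\{t,\delta\}\}$.

**Definition 2 (Rademacher complexity at scale $\delta$).** The truncated and localized complexities are

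$$
\mathcal R_n^{\rm tr}(\delta)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_i\tau_\delta(f(\mathbf x_i)),
\qquad
\mathcal R_n^{\rm loc}(\delta)=\frac1n\,\mathbb E\sup_{\substack{f\in\mathcal F\\ \|f\|_n\le\delta}}\sum_{i=1}^n\sigma_if(\mathbf x_i).
$$

The first governs margin bounds and prediction of bounded labels. The second governs rates for the squared loss.

Put $L_q=\sqrt{q\ln(eq)}$. If $d\ge q^2$, put $\kappa=c_0/q^2$ for a sufficiently small absolute constant $c_0\in(0,1]$. Otherwise put $\kappa=\binom{q^2+q}{q}^{-1}$. Our main result is the following.

**Theorem 1.** *For all $n,d,q,r\ge1$, every budget and every $\delta>0$,*

$$
\frac{\sqrt\kappa}{2}\;\delta\sqrt{\frac{\min\{\Delta(\delta),n\}}{n}}
\;\le\;\sup_{\mathbb P}\mathcal R_n^{\rm tr}(\delta)\;\le\;
CL_q\;\delta\sqrt{\frac{\min\{\Delta(\delta),n\}}{n}} .
$$

*The same inequalities hold for $\mathcal R_n^{\rm loc}(\delta)$.*

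Bound (1) has to be read with the offset fixed, say at zero, because a free offset makes the ordinary Rademacher complexity infinite. Every such machine is bounded by $R$, and $\Delta(R)\le2$. Theorem 1 with $\delta=R$ therefore replaces (1) by

$$
CL_qR/\sqrt n\le Cq\,r(1+\beta)^q/\sqrt n .
$$

At this end of the range the proof also recovers the kernel bound, without the factor $L_q$.

For the upper bound we split a machine into two parts. The first consists of the large terms and the leading empirical principal components of the small terms, and it has few parameters. The second has small Gaussian width. A chaining argument shows that the two costs add. The lower bound comes from exact interpolation.

**Theorem 2.** *For every $\delta>0$ there is a nonempty set of at least $\kappa\Delta(\delta)$ points of $\mathcal X$ on which every function with values in $[-\delta,\delta]$ agrees with a member of $\mathcal F$.*

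These results determine what any learner can achieve. Let $\hat g$ range over all predictors built from $n$ independent labelled samples, and let $\mathbb P$ range over distributions on $\mathcal X\times[-1,1]$. Define

$$
\mathcal E_1=\inf_{\hat g}\sup_{\mathbb P}\Big(\mathbb E|\hat g(\mathbf x)-y|-\inf_{f\in\mathcal F}\mathbb E|\tau_1(f(\mathbf x))-y|\Big),
$$

$$
\mathcal E_2=\inf_{\hat g}\;\sup_{\mathbb P:\ \mathbb E[y\mid\mathbf x]=f^*(\mathbf x),\ f^*\in\mathcal F}\;\mathbb E\big(\hat g(\mathbf x)-f^*(\mathbf x)\big)^2 .
$$

**Theorem 3.** *Let $\delta_n$ be the unique solution of $n\delta^2=\Delta(\delta)$. Then*

$$
c\sqrt\kappa\,\sqrt{\min\{1,\Delta(1)/n\}}\le\mathcal E_1\le CL_q\sqrt{\min\{1,\Delta(1)/n\}},
$$

$$
c\kappa\min\{1,\delta_n^2\}\le\mathcal E_2\le CL_q^2\min\{1,\delta_n^2\}.
$$

*Empirical risk minimization over truncated machines attains the first upper bound.*

The three theorems are proved in the appendices.

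## 6 Evaluations of the Bound

Throughout this section $q\ge2$.

### 6.1 Bounded factors

For the class of [23] and $p\ge2$, we have $s_p(\delta)=r\min\{1,\beta^p/(\delta\sqrt d)\}$. Hence

$$
\Delta_p(\delta)=\min\Big\{\frac{r^2\beta^{2p}}{\delta^2},\;\frac{r\beta^p\sqrt d}{\delta},\;rd,\;D_p\Big\}.
$$

Assume $\beta\ge1$. Then degree $q$ dominates and $R\asymp_q r\beta^q$, so

$$
\Delta(\delta)\asymp_q1+\min\{R^2/\delta^2,\;R\sqrt d/\delta,\;rd,\;d^q\}.
$$

Solving $n\delta^2=\Delta(\delta)$ term by term gives

$$
\mathcal E_2\asymp_q\min\Big\{1,\;\frac R{\sqrt n},\;\Big(\frac{R\sqrt d}{n}\Big)^{2/3},\;\frac{rd}{n},\;\frac{d^q}{n}\Big\}.
$$

The table compares sample sizes for excess absolute loss $\varepsilon$ when $q$ is fixed, $\beta=1$ and $\sqrt d\le r\le d^{q-1}$.

| Bound | Number of samples |
|---|---|
| Yang and Gittens | $r^2d\ln d/\varepsilon^2$ |
| Kernel bound | $r^2/\varepsilon^2$ |
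| Parameter counting | $rd/\varepsilon^2$ |
| Theorem 3 (necessary and sufficient) | $r\sqrt d/\varepsilon^2$ |

### 6.2 Weight decay

The training objective in [23] penalizes the sum of the squared norms of all factors. Take $B_{\mathbf x}=1$, allow one linear term, and bound this sum by $W\ge1$. By the AM–GM inequality and rebalancing of factors, the budget is $\sum_{p,j}p\,a_{p,j}^{2/p}\le W$.

For $p\ge2$, put $u=(W/p)(\delta\sqrt d)^{-2/p}$. If $u\le1$, then $s_p=u^{p/2}$. If $u\ge1$, then $\min\{r,\lfloor u\rfloor\}\le s_p\le\min\{r,u\}$. So $\Delta_p(\delta)$ is within a factor of two of

$$
\min\{(W/p)^p\delta^{-2},\;(W/p)\,d^{1-1/p}\delta^{-2/p},\;rd,\;D_p\}.
$$

Since $\Delta_1(1)=\min\{W,d\}$, it follows that

$$
\Delta(1)\asymp_q\min\{W^q,\;Wd^{1-1/q},\;rd,\;d^q\}.
$$

Whatever the rank, on the order of $Wd^{1-1/q}$ samples suffice. This is linear in the penalty, whereas the kernel bound grows as its $q$th power.

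## A Proof of Theorem 1

For a bounded set $S\subset\mathbb R^n$, let $w(S)=\mathbb E\sup_{h\in S}\langle g,h\rangle$, where $g$ is a standard Gaussian vector. We use three standard facts [15, Chapter 4].

- *Gaussian comparison:* $\mathbb E\sup_S\langle\sigma,h\rangle\le\sqrt{\pi/2}\,w(S)$.
- *Contraction:* if each $\varphi_i$ is $L$-Lipschitz, then $\mathbb E\sup_S\sum_i\sigma_i\varphi_i(h_i)\le L\,\mathbb E\sup_S\langle\sigma,h\rangle$.
- *Kahane's inequality:* $Z=\sup_S|\langle\sigma,h\rangle|$ satisfies $\mathbb EZ^3\le C(\mathbb EZ)^3$.

The upper bound rests on the next two statements, which we prove after deducing Theorem 1.

**Theorem 4.** *Let $V\subset\mathbb R^n$ be the image of $\mathbb R^K$, $K\ge1$, under a polynomial map of degree at most $q$. Let $H\subset\mathbb R^n$ be nonempty and bounded. Let $\Pi$ be the nearest-point projection onto either $[-1,1]^n$ or the centered ball of radius $\sqrt n$. Then*

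$$
w\big(\Pi(V+H)\big)\le C\big(w(H)+\sqrt{nK\ln(eq)}\big).
$$

**Lemma 1.** *Let $\|\mathbf x_i\|\le1$ and define $\Phi_p\mathbf T=(\langle\mathbf T,\mathbf x_i^{(p)}\rangle)_{i\le n}$. Then $w(\Phi_p\mathcal B_p)\le\sqrt n$. For each integer $k\ge0$ there is an orthogonal projection $Q$ on $\mathbb R^n$ with $\dim\ker Q\le k$ and*

$$
w(Q\Phi_p\mathcal B_p)\le C\sqrt{\frac{n\,pd\ln(ep)}{k+1}} .
$$

**Proof of Theorem 1.** *Upper bound.* Fix the sample and let $F=\{(f(\mathbf x_i))_{i\le n}:f\in\mathcal F\}$. Let $\Pi_\delta$ project onto $[-\delta,\delta]^n$ or onto the centered ball of radius $\delta\sqrt n$. We show that, for every $z\in\mathbb R^n$,

$$
w\big(\Pi_\delta(F-z)\big)\le CL_q\,\delta\sqrt{n\Delta(\delta)} . \tag{3}
$$

After rescaling the inputs and the budget, we may assume $B_{\mathbf x}=\delta=1$. For each $p$ we construct sets $V_p,H_p$ such that the degree-$p$ part of every machine has its vector of values in $V_p+H_p$. There are three cases.

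1. Suppose $s_p<1$, so that $\Delta_p=ds_p^2$. Every $a\in\mathcal A$ then has $\sum_ja_{p,j}\le s_p\sqrt d$. Take $V_p=\{0\}$ and $H_p=s_p\sqrt d\,\Phi_p\mathcal B_p$. Lemma 1 gives $w(H_p)\le\sqrt{n\Delta_p}$.

2. Suppose $s_p\ge1$ and $D_p\le ds_p$. Take $H_p=\{0\}$, and let $V_p$ be the range of $\Phi_p$. Its dimension is at most $D_p=\Delta_p$.

3. Suppose $s_p\ge1$ and $ds_p<D_p$, so that $\Delta_p=ds_p$. For each $a\in\mathcal A$, at most $\lfloor s_p\rfloor$ of the entries $a_{p,j}$ reach $\sqrt d$, and the others sum to at most $s_p\sqrt d$. The degree-$p$ tensor therefore lies in $\mathcal T+s_p\sqrt d\,\mathcal B_p$, where $\mathcal T$ is the set of tensors of rank at most $\lfloor s_p\rfloor$. Apply Lemma 1 with $k=\lfloor pds_p\rfloor$, and take
$$
V_p=\Phi_p\mathcal T+\ker Q,\qquad H_p=s_p\sqrt d\,Q\Phi_p\mathcal B_p .
$$
Then $V_p$ is the image of a polynomial map of degree at most $p$ in at most $2p\Delta_p$ variables. Moreover,
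$$
w(H_p)\le Cs_p\sqrt d\,\sqrt{\frac{n\ln(ep)}{s_p}}=C\sqrt{n\Delta_p\ln(ep)} .
$$

Put $V=\mathbb R(1,\dots,1)-z+\sum_pV_p$ and $H=\sum_pH_p$. Then $F-z\subset V+H$, and $V$ is a polynomial image of degree at most $q$ in $K\le2q\Delta$ variables. By Cauchy–Schwarz,

$$
w(H)=\sum_pw(H_p)\le CL_q\sqrt{n\Delta}.
$$

Theorem 4 now gives (3).

Take $z=0$. Projection onto the cube is coordinatewise truncation, and projection onto the ball fixes the values of every $f$ with $\|f\|_n\le\delta$. Gaussian comparison thus bounds both complexities by $CL_q\delta\sqrt{\Delta(\delta)/n}$. Both are also at most $\delta$.

*Lower bound.* Use Theorem 2, which is proved independently in Appendix B. Keep $N$ of its points, with $\kappa\min\{\Delta(\delta),n\}\le N\le n$, and let $\mathbb P$ be uniform on them.

Let $Z_b$ be the sum of the signs $\sigma_i$ for which $\mathbf x_i$ is the $b$th point, and put $\nu=n/N\ge1$. Then $\mathbb EZ_b^2=\nu$ and $\mathbb EZ_b^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|Z_b|\ge\sqrt\nu/2$. Some machine takes the values $\delta\operatorname{sign}Z_b$, so both complexities are at least

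$$
\frac\delta n\sum_{b=1}^N\mathbb E|Z_b|\ge\frac\delta2\sqrt{\frac Nn}. \qquad\square
$$

For the class of [23] and $\delta>R$, only the first case occurs. Theorem 4 then applies with one variable and degree one, and it gives $C(\delta+R)/\sqrt n$. This is the kernel bound mentioned in Section 5.

**Proof of Lemma 1.** We have $\operatorname{tr}\Phi_p\Phi_p^*=\sum_i\|\mathbf x_i\|^{2p}\le n$. Hence $w(\Phi_p\mathcal B_p)\le\mathbb E\|\Phi_p^*g\|_F\le\sqrt n$.

Let $\ker Q$ be spanned by the leading $\min\{k,n\}$ eigenvectors of $\Phi_p\Phi_p^*$. The trace bound gives $\|Q\Phi_p\|_{\rm op}^2\le n/(k+1)$. Put $\mathbf G=\Phi_p^*Qg$, so that $w(Q\Phi_p\mathcal B_p)=\mathbb E\|\mathbf G\|$.

Take a $1/(2p)$-net of the unit sphere with at most $(1+4p)^d$ points. Replacing the factors of a maximizer one at a time shows that $\|\mathbf G\|\le2\max\langle\mathbf G,\mathbf U\rangle$, where $\mathbf U$ runs over outer products of net points. This is a maximum of at most $(1+4p)^{pd}$ centered Gaussian variables, each of variance at most $n/(k+1)$. Therefore

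$$
\mathbb E\|\mathbf G\|\le2\sqrt{2pd\ln(1+4p)\,n/(k+1)}. \qquad\square
$$

**Proof of Theorem 4.** *Step 1: covering.* We claim that for $0<\varepsilon\le1$, the set $\Pi(V)$ has an $\varepsilon\sqrt n$-net of size at most

$$
(400q/\varepsilon^2)^{2K}. \tag{4}
$$

We combine Dudley's random separation argument [6] with Warren's theorem [22]. The latter says that $M\ge K$ polynomials of degree at most $q$ in $K$ variables realize at most $(4eqM/K)^K$ sign patterns in $\{\pm1\}^M$.

First we construct a random affine function $\ell$ on $\mathbb R^n$ that is almost surely nonzero at each fixed point and satisfies

$$
\Pr\{\ell(v)\ell(v')<0\}\ge\rho:=\varepsilon^2/9
\quad\text{whenever}\quad\|\Pi v-\Pi v'\|\ge\varepsilon\sqrt n .
$$

For the cube, take $\ell(v)=v_i-t$, with $i$ uniform in $\{1,\dots,n\}$ and $t$ uniform in $[-1,1]$. The probability equals $\|\Pi v-\Pi v'\|_1/(2n)$. This is at least $\|\Pi v-\Pi v'\|^2/(4n)\ge\rho$.

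For the ball, let $\ell(v)$ be the inner product of $(v/\sqrt n,1)$ with a standard Gaussian vector. Normalize $(v/\sqrt n,1)$ to a unit vector $(z,t)$, and put $\mu=\max\{\|z\|,t\}\ge1/\sqrt2$. Then $\Pi v/\sqrt n=z/\mu$. Define $z',t',\mu'$ in the same way from $v'$, and let $\theta$ be the angle between $(z,t)$ and $(z',t')$. We have

$$
\varepsilon\le\Big\|\frac z\mu-\frac{z'}{\mu'}\Big\|\le\frac{\|z-z'\|+|\mu-\mu'|}{\mu}\le2\sqrt2\,\theta .
$$

The probability of opposite signs is $\theta/\pi\ge\varepsilon/9\ge\rho$.

Now take $N\ge2$ points of $V$ whose projections are $\varepsilon\sqrt n$-separated. Draw $M=K+\lfloor2\rho^{-1}\ln N\rfloor$ independent copies of $\ell$. Since $\binom N2e^{-\rho M}<1$, some outcome gives the points distinct sign patterns with no zeros. With $u=(\ln N)/K$, Warren's theorem yields

$$
e^u\le4eq(1+2u)/\rho\le16eq\,e^{u/2}/\rho .
$$

Thus $e^{u/2}\le400q/\varepsilon^2$. A maximal separated set is a net, which proves (4). The same bound holds for every translate of $V$.

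*Step 2: chaining.* For a bounded set $S\subset\mathbb R^n$, let

$$
\gamma(S)=\inf\,\sup_{t\in S}\sum_{m\ge0}2^{m/2}\operatorname{dist}(t,S_m),
$$

where the infimum is over sets $S_m\subset\mathbb R^n$ with $|S_0|=1$ and $|S_m|\le2^{2^m}$. The majorizing measure theorem [21, Chapter 2] states that $c\gamma(S)\le w(S)\le C\gamma(S)$. Requiring $S_m\subset S$ would only change the constants.

Take any such sequence $(H_m)$ for $H$, and put

$$
\varepsilon_m=\min\{1,\;20\sqrt q\,2^{-2^m/(4K)}\}.
$$

For each $h'\in H_m$, (4) gives an $\varepsilon_m\sqrt n$-net of $\Pi(V+h')$ with at most $2^{2^m}$ points. When $\varepsilon_m=1$, use $\{0\}$. Let $S_{m+1}$ be the union of these nets, and let $S_0=\{0\}$. Then $|S_{m+1}|\le2^{2^{m+1}}$. Since $\Pi$ is 1-Lipschitz,

$$
\operatorname{dist}(\Pi(v+h),S_{m+1})\le\operatorname{dist}(h,H_m)+\varepsilon_m\sqrt n
\qquad(v\in V,\ h\in H).
$$

Summing and taking the infimum over $(H_m)$ gives

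$$
\gamma(\Pi(V+H))\le\sqrt n+\sqrt2\,\gamma(H)+\sqrt{2n}\sum_{m\ge0}2^{m/2}\varepsilon_m .
$$

Let $A=8K\log_2(20\sqrt q)$. The terms with $2^m\le A$ contribute at most $C\sqrt A$ to the last sum. For the other terms, $\varepsilon_m\le2^{-2^m/(8K)}\le8K/2^m$, so they contribute at most $CK/\sqrt A\le C\sqrt A$. Since $A\le CK\ln(eq)$, the theorem follows. $\square$

## B Proof of Theorem 2

As in Baum's memorization construction [5], each term will be responsible for a block of points. We use the following case of the restricted invertibility theorem [20, Theorem 2]. A nonzero matrix $\Lambda$ with $M$ columns has $\lfloor\|\Lambda\|_F^2/(4\|\Lambda\|_{\rm op}^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|\Lambda\|_F^2/(4M)$.

The offset interpolates any value at one point. This settles the case $d<q^2$, because $\Delta(\delta)\le\binom{d+q}{q}$.

Now assume $d\ge q^2$ and, by rescaling, $B_{\mathbf x}=1$. We claim that for each $p\le q$, the class interpolates all values in $[-\frac1{27},\frac1{27}]$ on some nonempty set of at least $\Delta_p(1)/(144p)$ points.

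The claim suffices. Apply it to the budget $\mathcal A/(27\delta)$ and use (2). This interpolates $[-\delta,\delta]$ on at least $\max\{1,c\Delta_p(\delta)/p\}$ points. For the best $p$, that number is at least $c_0\Delta(\delta)/q^2$.

To prove the claim, put

$$
s=s_p(1),\qquad t=\min\{1,s\},\qquad l=\lfloor t^2d/p\rfloor,\qquad A=t\sqrt d/2 .
$$

If $l=0$, then $s<1$ and $\Delta_p(1)=ds^2<p$, so one point is enough. Otherwise $l\ge t^2d/(2p)$.

*Step 1: pooling the budget.* Choose $a\in\mathcal A$ such that the numbers $\lambda_j=\min\{1,a_{p,j}/\sqrt d\}$ sum to at least $s/2$. Scan them in order, closing a group as soon as its sum reaches $t/2$. Let $h\ge1$ be the number of closed groups. Each has sum at most $3/2$, and the remainder has sum at most $1/2$. Hence $s\le3h+1\le4h$.

Each group has total amplitude at least $A$. By proportional splitting, it can represent any rank-one term of degree $p$ and amplitude at most $A$. It follows that

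$$
\mathcal F\text{ contains every sum of }m\le\lceil h/2\rceil\text{ degree-}p\text{ terms of total amplitude at most }mA. \tag{5}
$$

Indeed, a term of amplitude $\alpha$ needs $\lceil\alpha/A\rceil<\alpha/A+1$ groups, so at most $2m-1\le h$ groups are used.

For $p=1$, take the points $\mathbf e_1,\dots,\mathbf e_l$. The interpolating linear form has norm at most $\sqrt l/27\le A$, and $l\ge\Delta_1(1)/2$. From now on $p\ge2$.

*Step 2: choosing the blocks.* Put

$$
k=p-1,\qquad d_1=d-l\ge d(1-1/p)\ge pk,\qquad J=\binom{d_1}{k}.
$$

For $\mathbf u\in\{\pm d_1^{-1/2}\}^{d_1}$, define

$$
\phi(\mathbf u)=\Big(\sqrt{k!}\prod_{i\in I}u_i\Big)_{|I|=k}\in\mathbb R^J .
$$

These are the coordinates of $\mathbf u^{(k)}$ along an orthonormal system of tensors. Their squared norm is

$$
\|\phi(\mathbf u)\|^2=\frac{k!\,J}{d_1^k}=\prod_{i=0}^{k-1}\Big(1-\frac i{d_1}\Big)\ge\frac12 . \tag{6}
$$

The matrix with columns $\phi(\mathbf u)$ has $J$ orthogonal rows of equal length, since its rows are multiples of distinct Walsh characters. Restricted invertibility gives $\lfloor J/4\rfloor$ columns whose Gram matrix is at least $\mathrm{Id}/8$. Any single column also has this property.

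We may therefore choose $\mathbf u_1,\dots,\mathbf u_m$ with

$$
m=\min\big\{\lceil h/2\rceil,\ \max\{1,\lfloor J/4\rfloor\}\big\}\ge\max\{1,\ \min\{s,J\}/8\}
$$

and

$$
\Psi:=\big(\langle\mathbf u_b,\mathbf u_j\rangle^k\big)_{b,j}\succeq\big(\langle\phi(\mathbf u_b),\phi(\mathbf u_j)\rangle\big)_{b,j}\succeq\mathrm{Id}/8 .
$$

*Step 3: interpolation.* In $\mathbb R^{d_1}\oplus\mathbb R^l$, take the $ml$ unit vectors

$$
\mathbf x_{b,i}=\big(\sqrt{1-1/p}\;\mathbf u_b,\ \mathbf e_i/\sqrt p\big).
$$

For an $m\times l$ matrix $\mathbf V$ with rows $\mathbf v_j$, let

$$
f(\mathbf x)=\sum_{j=1}^m\langle(\mathbf u_j,0),\mathbf x\rangle^{p-1}\langle(0,\mathbf v_j),\mathbf x\rangle .
$$

Then $f(\mathbf x_{b,i})=\eta(\Psi\mathbf V)_{b,i}$, where $\eta^2=(1-1/p)^{p-1}/p\ge1/(ep)$.

Given a target matrix $\mathbf Z$ with entries in $[-\frac1{27},\frac1{27}]$, set $\mathbf V=\eta^{-1}\Psi^{-1}\mathbf Z$. The total amplitude is

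$$
\sum_j\|\mathbf v_j\|\le\sqrt m\,\|\mathbf V\|_F\le\frac{8\sqrt{epl}}{27}\,m\le\frac{8\sqrt e}{27}\,mt\sqrt d\le mA .
$$

By (5), $f$ belongs to $\mathcal F$.

*Step 4: counting.* If $s\le1$, then $ml\ge ds^2/(2p)$. If $s>1$, then $ml\ge\min\{s,J\}\,d/(16p)$. By (6) and $d\ge p^2$,

$$
\frac{Jd}{p}\ge\frac{d^p}{2e\,p!},\qquad
D_p=\frac{d^p}{p!}\prod_{i=0}^{p-1}\Big(1+\frac id\Big)\le\sqrt e\,\frac{d^p}{p!}.
$$

Thus $Jd/p\ge D_p/9$. In both cases $ml\ge\Delta_p(1)/(144p)$, as claimed. $\square$

## C Proof of Theorem 3

*Lower bounds.* We use Assouad's method. Let $\mathbf x$ be uniform on $N\le n$ points, and put $\varepsilon=\frac12\sqrt{N/n}$. Draw $\theta\in\{\pm1\}^N$ uniformly, and let $y\in\{\pm1\}$ have mean $\varepsilon\theta_b$ at point $b$.

If two choices of $\theta$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is

$$
\frac nN\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3n\varepsilon^2}{N}=\frac34 .
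$$

By Pinsker's inequality, their total variation distance is below $2/3$. Hence any prediction $\hat g_b$ at point $b$ satisfies $\theta_b\hat g_b\le0$ with probability at least $1/6$.

For $\mathcal E_1$, take the points from Theorem 2 at scale one, with $\kappa\min\{\Delta(1),n\}\le N\le n$. A machine interpolating $\theta$ has risk $1-\varepsilon$. We may assume $|\hat g_b|\le1$, and the risk at point $b$ is then $1-\varepsilon\theta_b\hat g_b$. So $\mathcal E_1\ge\varepsilon/6$.

For $\mathcal E_2$, put $\delta=\min\{1,\delta_n\}$, so that $1\le n\delta^2\le\Delta(\delta)$. Take the points from Theorem 2 at scale $\delta$, with $\kappa n\delta^2/2\le N\le n\delta^2$. Since $\varepsilon\le\delta$, every regression function above agrees with a member of $\mathcal F$ on these points. So $\mathcal E_2\ge\varepsilon^2/6\ge c\kappa\delta^2$.

*Upper bound for $\mathcal E_1$.* By symmetrization and contraction, empirical risk minimization over truncated machines has expected excess risk at most $2\mathcal R_n^{\rm tr}(1)$, up to an arbitrarily small optimization tolerance. Apply Theorem 1.

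*Upper bound for $\mathcal E_2$.* The zero predictor has error at most one, so it remains to achieve $CL_q^2\delta_n^2$. Put $m=\lceil n/2\rceil$ and $\rho_0=L_q\sqrt n\,\delta_n\ge1$.

We first bound an offset complexity in the sense of [16]. Fix $\mathbf x_1,\dots,\mathbf x_m$ and let

$$
S=\{(f(\mathbf x_i)-f^*(\mathbf x_i))_{i\le m}:f\in\mathcal F\},
$$

which contains zero. We claim that every 12-Lipschitz $\varphi$ with $\varphi(0)=0$ satisfies

$$
\mathbb E_\sigma\sup_{h\in S}\Big(\sum_{i\le m}\sigma_i\varphi(h_i)-\|h\|^2\Big)\le C\rho_0^2 . \tag{7}
$$

For $\rho\ge\rho_0$ we have $\rho/\sqrt m\ge\delta_n$, so (3) gives

$$
w(\{h\in S:\|h\|\le\rho\})\le CL_q\,\rho\sqrt{\Delta(\delta_n)}=C\rho\rho_0 .
$$

Let $Z_j$ be the supremum of $|\sum_i\sigma_i\varphi(h_i)|$ over $h\in S$ with $\|h\|\le2^j\rho_0$. Since $0\in S$, removing the absolute value changes its expectation by a factor of at most two. Contraction, Gaussian comparison and Kahane's inequality give $\mathbb EZ_j^3\le C8^j\rho_0^6$. The supremum in (7) is at most

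$$
Z_0+\sum_{j\ge1}(Z_j-4^{j-1}\rho_0^2)_+\le Z_0+\sum_{j\ge1}\frac{Z_j^3}{16^{j-1}\rho_0^4}.
$$

Taking expectations proves (7).

The predictor lets the test input take part in the fit, a device also used in [8]. Use the first $2m-1\le n$ training inputs, and call the test input $\mathbf x_{2m}$. Define

$$
\mathcal G=\{f\in\mathcal F:|f(\mathbf x_i)|\le1\text{ for all }i\le2m\}.
$$

Almost surely $f^*\in\mathcal G$. Choose $\hat f\in\mathcal G$ minimizing $\sum_{i\le m}(f(\mathbf x_i)-y_i)^2$ to within one, by a measurable rule that is symmetric in $\mathbf x_{m+1},\dots,\mathbf x_{2m}$. Predict $\hat f(\mathbf x_{2m})$.

For a machine $f$, write

$$
h_i=f(\mathbf x_i)-f^*(\mathbf x_i),\qquad U(f)=\sum_{i\le m}h_i^2,\qquad U'(f)=\sum_{m<i\le2m}h_i^2 .
$$

By exchangeability, the prediction error equals $\mathbb EU'(\hat f)/m$.

Let $\xi_i=y_i-f^*(\mathbf x_i)$. Comparing $\hat f$ with $f^*$ gives $U\le2\sum_{i\le m}\xi_ih_i+1$ at $f=\hat f$. Hence

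$$
U(\hat f)\le2+\sup_{h\in S}\Big(4\sum_{i\le m}\xi_ih_i-\|h\|^2\Big).
$$

Given the inputs, the $\xi_i$ are independent, centered and bounded by two. By convexity, replacing them with $2\sigma_i$ can only increase the expected supremum. So (7) with $\varphi(t)=8t$ gives $\mathbb EU(\hat f)\le C\rho_0^2$.

Finally, write $U'-2U=\frac32(U'-U)-\frac12(U'+U)$. Swapping $\mathbf x_i$ with $\mathbf x_{m+i}$ preserves both $\mathcal G$ and the law of the inputs. Make these swaps at random and separate the two halves of the sample. This gives

$$
\mathbb E\sup_{\mathcal G}(U'-2U)\le\mathbb E\sup_{\mathcal G}\Big(3\sum_{i\le m}\sigma_ih_i^2-U\Big)\le C\rho_0^2 .
$$

The last step uses $|h_i|\le2$ on $\mathcal G$, together with (7) for $\varphi(t)=3\min\{t^2,4\}$. Therefore

$$
\mathbb EU'(\hat f)/m\le C\rho_0^2/m\le CL_q^2\delta_n^2 . \qquad\square
$$
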